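\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IG}{\operatorname{IG}}
\newcommand{\hIG}{\widehat{\operatorname{IG}}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Short Variational Proof of the Error Bound\\
for Random Feature Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Feature Information Gain (\texttt{RFIG}) is an exploration bonus that
approximates the information gain of a Gaussian process. Radji and Maillard
bounded its error by perturbing an inverse Gram matrix. We give a shorter proof
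that uses no matrix norm and no perturbation inequality. The exact and
approximate posterior variances are the minima of two nearby quadratic
functions, and one application of the Cauchy--Schwarz inequality bounds the
point at which we compare them. The proof keeps the original hypotheses and
removes the second-order term from the original bound. Changing one line also
gives the optimal order of dependence on the regularization for the variance
error.
\end{abstract}

\section{Introduction}

A reinforcement learning agent can be drawn toward unfamiliar states by
rewarding it for what it would learn there. Under a Gaussian process model this
reward, the information gain $\IG$, is a function of the posterior variance.
Its evaluation requires a linear system as large as the dataset.
\citet{radji2025} therefore replace the kernel by an inner product of random
features, which gives a cheaper bonus $\hIG$ called \texttt{RFIG}. Their main
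theoretical result, the \emph{RFIG error bound} of their Section~4.2, reads
\begin{equation}\label{eq:original}
|\IG(x\mid\mathcal D_n)-\hIG(x\mid\mathcal D_n)|
\le\frac{\epsilon(\lambda_0+\kappa)^2+\epsilon^2\lambda_0}{2n\lambda_0^3}.
\end{equation}
Here $n$ is the number of observations, $n\lambda_0$ is the regularization,
$\kappa$ bounds the kernel, and $\epsilon$ is the uniform error of the kernel
approximation.

\paragraph{Research question.}
The posterior variance contains a vector--matrix--vector product in which all
three factors change with the kernel. The original proof expands this product
into three error terms. It estimates them separately, using a perturbation
inequality for matrix inverses and spectral bounds on the two inverses and on
the perturbation. The square $(\lambda_0+\kappa)^2$ appears only when the terms
are added back together.
\begin{center}
\emph{Can this square be obtained directly, without perturbing an inverse?}
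\end{center}

\paragraph{A variational direction.}
A posterior variance is also the least mean squared error of a linear
predictor. Once the weights $a$ of the predictor are fixed, its error is affine
in the kernel, so replacing the kernel changes it by at most
$\epsilon(1+\|a\|_1)^2$. This explains the square. It remains to bound the
weights.

\paragraph{Contributions.}
We observe that if the two variances differ by more than $\epsilon$, then every
optimal weight for the \emph{smaller} variance has absolute value at most
$\kappa/(n\lambda_0)$. This holds even when the approximate kernel exceeds
$\kappa$. It proves \eqref{eq:original} without the term $\epsilon^2\lambda_0$
(Theorem~\ref{thm:main}). Since the new bound is linear in $\epsilon$, the
required number of features follows by substitution.

\paragraph{Outline.}
Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and
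notation. Section~\ref{sec:derivation} sets up the minimization,
Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:rff}
specializes them to Fourier features. The central argument is
Appendix~\ref{app:variance}.

\section{Related Work}\label{sec:related}

Our statement comes from the literature on kernel approximation, and our tools
come from kriging and ridge regression.

\paragraph{Matrix perturbation.}
\citet{cortes2010} and \citet[Section~3.1]{sutherland2015} control ridge
predictions under kernel approximation through the identity
$\hat M^{-1}-M^{-1}=-\hat M^{-1}(\hat M-M)M^{-1}$.
\citet[Appendix~A.2]{radji2025} treat the variance in the same way. Theirs is
the closest work and the only earlier proof of \eqref{eq:original} that we
know. The effect of a uniform kernel error on the posterior is also studied by
\citet{mutny2018} and \citet[Theorem~5]{fiedler2021}.

\paragraph{Variance as a minimum.}
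The variational description of the variance is classical in kriging
\citep{stein1999} and in kernel interpolation \citep{wu1993}. For its
regularized form, see \citet[Proposition~1]{vakili2021} and
\citet[Appendix~B]{kim2026}. Evaluating the weights of one kernel in the
objective of another is a standard device for misspecified kriging, as in the
quasi-power function of \citet{tuo2020}. The relation between weights and
residual that we use is the usual optimality condition of ridge regression
\citep{saunders1998}. We claim none of these ideas.

\paragraph{Bounds on the weights.}
Lemma~2 of \citet{bogunovic2021} amounts to
$\|a\|_1\le\sigma_n(x)/\sqrt{\lambda_0}$. In our comparison it would give a
variance error of at most $\epsilon(1+\sqrt{\kappa/\lambda_0})^2$. This has the
right order, but it does not yield \eqref{eq:original} when $\lambda_0>\kappa$
and $\epsilon$ is small. Bounding each weight separately, for the kernel with
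the smaller variance, covers all parameter values at once.

\section{Background on Posterior Variance and Information Gain}
\label{sec:background}

Fix $n\ge1$, a dataset $\mathcal D_n$ with inputs $x_1,\dots,x_n$ in a set
$\X$, and a regularization parameter $\lambda>0$. Inputs may repeat.

\paragraph{Kernels.}
A positive semi-definite kernel $h$ on $\X$ can be written
$h(y,z)=\langle\psi_h(y),\psi_h(z)\rangle$, with $\psi_h$ taking values in a
real Hilbert space. We need this only on $n+1$ points, where it is a
factorization of the Gram matrix. With $\mathbf H=[h(x_i,x_j)]_{i,j}$ and
$\mathbf h=[h(x_i,x)]_i$, the posterior variance at $x\in\X$ is
\begin{equation}\label{eq:variance}
V_h(x)=h(x,x)-\mathbf h^\top(\mathbf H+\lambda I_n)^{-1}\mathbf h .
\end{equation}

\paragraph{Information gain and random features.}
Let $k$ be a positive semi-definite kernel, let $\phi:\X\to\R^D$ be a feature
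map, and put $\hat k(y,z)=\phi(y)^\top\phi(z)$. The exact and approximate
variances are $\sigma_n^2=V_k$ and $\hat\sigma_n^2=V_{\hat k}$, as in
Appendix~A.2 of \citet{radji2025}. Let $\Phi\in\R^{n\times D}$ have rows
$\phi(x_i)^\top$. The two quantities in \eqref{eq:original} are
\begin{align*}
\IG(x\mid\mathcal D_n)&=\tfrac12\log\bigl(1+\sigma_n^2(x)/\lambda\bigr),\\
\hIG(x\mid\mathcal D_n)&=\tfrac12\log\bigl(1+\phi(x)^\top
(\Phi^\top\Phi+\lambda I_D)^{-1}\phi(x)\bigr).
\end{align*}

\section{A Variational Analysis of \texttt{RFIG}}

This section states the results. Appendix~\ref{app:proofs} proves them in the
same order.

\subsection{Derivation}\label{sec:derivation}

For a fixed query $x$ and weights $a\in\R^n$, define
\begin{align}
Q_h(a)&=\Bigl\|\psi_h(x)-\sum_i a_i\psi_h(x_i)\Bigr\|^2+\lambda\|a\|_2^2
\label{eq:Q}\\
&=h(x,x)-2\sum_i a_i\,h(x_i,x)+\sum_{i,j}a_ia_j\,h(x_i,x_j)+\lambda\|a\|_2^2 .
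\label{eq:Qexpanded}
\end{align}
The first form will bound the weights, and the second will compare the kernels.
We use two standard identities.

\begin{proposition}[Variance identities]\label{prop:identities}
We have $V_h(x)=\min_a Q_h(a)$ and
$\hIG(x\mid\mathcal D_n)=\frac12\log(1+\hat\sigma_n^2(x)/\lambda)$.
\end{proposition}

In particular, $0\le V_h(x)\le Q_h(0)=h(x,x)$.

\subsection{Error Bounds}\label{sec:bounds}

We keep the setting of \citet{radji2025} and fix one realization of the
features.

\begin{assumption}[Kernel error, kernel bound and regularization]
\label{ass:main}
For all $y,z\in\X$, $|\hat k(y,z)-k(y,z)|\le\epsilon$ and
$|k(y,z)|\le\kappa$. Moreover, $\lambda=n\lambda_0$.
\end{assumption}

One may take $\epsilon=\sup|\hat k-k|$, as in \eqref{eq:original}. No smallness
of $\epsilon$ is required, and $\hat k$ need not be bounded by $\kappa$. The
last condition only defines $\lambda_0$.

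\paragraph{Posterior variance error.}
Comparing the minima of $Q_k$ and $Q_{\hat k}$ gives the basic estimate.

\begin{proposition}[Variance bound]\label{prop:variance}
Under Assumption~\ref{ass:main}, for every $x\in\X$,
\[
|\hat\sigma_n^2(x)-\sigma_n^2(x)|\le\epsilon\,(1+\kappa/\lambda_0)^2 .
\]
\end{proposition}

The variance bound of \citet{radji2025} is this quantity plus
$\epsilon^2/\lambda_0$.

\paragraph{Information gain error.}
Passing from variances to information gains multiplies the bound by
$1/(2\lambda)$.

\begin{theorem}[\texttt{RFIG} error bound]\label{thm:main}
Under Assumption~\ref{ass:main}, for every $x\in\X$,
\[
|\IG(x\mid\mathcal D_n)-\hIG(x\mid\mathcal D_n)|
\le\frac{\epsilon(\lambda_0+\kappa)^2}{2n\lambda_0^3}.
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

Table~\ref{tab:comparison} compares the two routes to this result.

\begin{table}[h]
\centering\small
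\begin{tabular}{lll}
\toprule
 & \textbf{\citet{radji2025}} & \textbf{This paper}\\
\midrule
Quantities estimated & Three error terms & One weight $a_i$\\
Main tool & Inverse perturbation inequality & Cauchy--Schwarz\\
Spectral norms & Two inverses and the perturbation & None\\
Choice of kernel accuracy & Quadratic inequality & Substitution\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

\paragraph{Dependence on the regularization.}
The following refinement is not needed for Theorem~\ref{thm:main}. It changes
one line of the proof and removes the term $\kappa^2/\lambda_0^2$.

\begin{proposition}[Refined bounds]\label{prop:refined}
Under Assumption~\ref{ass:main}, for every $x\in\X$,
\[
|\hat\sigma_n^2(x)-\sigma_n^2(x)|\le\epsilon\Bigl(1+\frac{2\kappa}{\lambda_0}\Bigr),
\qquad
|\IG(x\mid\mathcal D_n)-\hIG(x\mid\mathcal D_n)|
\le\frac{\epsilon(\lambda_0+2\kappa)}{2n\lambda_0^2}.
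\]
For every $n$ and all $0<\epsilon\le\lambda_0\le\kappa$, some instance
satisfying Assumption~\ref{ass:main} has variance error at least
$\epsilon\kappa/(6\lambda_0)$.
\end{proposition}

When $\lambda$ is held fixed, the variance bound thus grows like $n$, whereas
the original one grows like $n^2$.

\subsection{Application to Random Fourier Features}\label{sec:rff}

To choose $D$ we need a tail bound on the kernel error. Like
\citet{radji2025}, we take it from the literature. It is used only in this
subsection.

\begin{proposition}[{\citealp[Proposition~2]{sutherland2015}}]\label{prop:rff}
Let $\X\subset\R^d$ be compact. Let $k$ be a continuous, shift-invariant,
positive definite kernel on $\R^d$ with $k(x,x)=1$, whose spectral distribution
$P$ has $\sigma_p^2=\mathbb E_P\|\omega\|^2<\infty$. Let
$\phi(x)=\sqrt{2/D}\,[\cos(\omega_j^\top x+b_j)]_{j=1}^D$, where all
$\omega_j\sim P$ and $b_j\sim\mathrm{Uniform}[0,2\pi]$ are independent. For
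$0<t\le\sigma_p\diam(\X)$,
\[
\Pr\Bigl[\sup_{\X\times\X}|\hat k-k|\ge t\Bigr]
\le98\Bigl(\frac{\sigma_p\diam(\X)}{t}\Bigr)^2
\exp\Bigl(-\frac{Dt^2}{32(d+1)}\Bigr).
\]
\end{proposition}

These are the random-phase features of \citet{rahimi2007}, which \texttt{RFIG}
uses. For paired sine and cosine features, Proposition~1 of
\citet{sutherland2015} has the smaller constants $66$ and $8(d+2)$, so the next
result covers them too.

\begin{corollary}[Number of features]\label{cor:features}
In the setting of Proposition~\ref{prop:rff}, where $\kappa=1$, let
$\delta\in(0,1)$ and $\varepsilon>0$. Put
$\epsilon_k=2n\lambda_0^3\varepsilon/(\lambda_0+\kappa)^2$, and suppose that
$\epsilon_k\le\sigma_p\diam(\X)$ and
\[
D\ge\frac{32(d+1)}{\epsilon_k^2}
\log\frac{98\,\sigma_p^2\diam(\X)^2}{\epsilon_k^2\,\delta}.
\]
Then, with probability at least $1-\delta$, every dataset of size $n$ satisfies
$\sup_x|\IG(x\mid\mathcal D_n)-\hIG(x\mid\mathcal D_n)|\le\varepsilon$.
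\end{corollary}

This recovers the feature requirement of \citet[Section~4.3]{radji2025}, with
explicit constants and an explicit form of their condition that $\varepsilon$
be small.

\section{Conclusion}

The \texttt{RFIG} error bound follows from evaluating two quadratic functions
at the same point. Choosing the minimizer of the one with the smaller minimum
bounds the weights and handles both signs of the error together.

\paragraph{Future directions.}
Our estimates use only the largest entry of the kernel error. The example in
Proposition~\ref{prop:refined} limits what can be deduced from this
information, but it is not a random Fourier approximation. Sharper bounds for
such features may come from cancellation among the errors in
\eqref{eq:Qexpanded}.

\appendix

\section{Full Proofs}\label{app:proofs}

\subsection{Variance Identities}

\begin{proof}[Proof of Proposition~\ref{prop:identities}]
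By \eqref{eq:Qexpanded},
$Q_h(a)=h(x,x)-2a^\top\mathbf h+a^\top(\mathbf H+\lambda I_n)a$. This strictly
convex quadratic is minimized at $a=(\mathbf H+\lambda I_n)^{-1}\mathbf h$,
with value \eqref{eq:variance}.

For the second identity, put $S=\Phi^\top\Phi+\lambda I_D$. Since
$S\Phi^\top=\Phi^\top(\Phi\Phi^\top+\lambda I_n)$, formula \eqref{eq:variance}
for $\hat k$ becomes
$\hat\sigma_n^2(x)=\phi(x)^\top(I_D-S^{-1}\Phi^\top\Phi)\phi(x)
=\lambda\,\phi(x)^\top S^{-1}\phi(x)$.
\end{proof}

\subsection{Posterior Variance Error Bound}\label{app:variance}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $\Delta=|\hat\sigma_n^2(x)-\sigma_n^2(x)|$. We may assume that
$\Delta>\epsilon$. Let $m$ be the smaller of the two variances,
$h\in\{k,\hat k\}$ its kernel, and $a$ the minimizer of $Q_h$. The larger
variance is at most the value of its own objective at $a$, so
\eqref{eq:Qexpanded} gives
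\begin{equation}\label{eq:compare}
\Delta\le|Q_k(a)-Q_{\hat k}(a)|\le\epsilon\,(1+\|a\|_1)^2 .
\end{equation}
The residual $u=\psi_h(x)-\sum_j a_j\psi_h(x_j)$ satisfies
$\|u\|^2\le Q_h(a)=m$. Setting the derivative of \eqref{eq:Q} in $a_i$ to zero
and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:weights}
\lambda|a_i|=|\langle u,\psi_h(x_i)\rangle|\le\sqrt{m\,h(x_i,x_i)}\le\kappa .
\end{equation}
For the last step, if $h=k$ then both factors under the root are at most
$\kappa$. If $h=\hat k$, then $m=\sigma_n^2(x)-\Delta\le\kappa-\epsilon$ and
$h(x_i,x_i)\le\kappa+\epsilon$. Thus
$\|a\|_1\le n\kappa/\lambda=\kappa/\lambda_0$, and \eqref{eq:compare} gives the
claim.
\end{proof}

\subsection{\texttt{RFIG} Error Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two information gains are the values of
$s\mapsto\frac12\log(1+s/\lambda)$ at $\sigma_n^2(x)$ and $\hat\sigma_n^2(x)$.
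On $[0,\infty)$ this function has derivative between $0$ and
$1/(2n\lambda_0)$. Apply Proposition~\ref{prop:variance}.
\end{proof}

\subsection{Refined Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:refined}]
Keep the notation of Appendix~\ref{app:variance}, again with $\Delta>\epsilon$.
In both cases considered there, $m+h(x_i,x_i)\le2\kappa$. Use
$2|\langle u,v\rangle|\le\|u\|^2+\|v\|^2$ in place of Cauchy--Schwarz in
\eqref{eq:weights}:
\[
2\lambda|a_i|+\lambda\|a\|_2^2
\le h(x_i,x_i)+\|u\|^2+\lambda\|a\|_2^2=h(x_i,x_i)+m\le2\kappa .
\]
Summing over $i$ and using $\|a\|_1^2\le n\|a\|_2^2$ gives
$2\|a\|_1+\|a\|_1^2\le2\kappa/\lambda_0$. The variance bound follows from
\eqref{eq:compare}, and the information gain bound follows as in
Appendix~\ref{app:main}.

For the lower bound, take $\X=\{x,z\}$ and $x_1=\dots=x_n=z$. Then
\eqref{eq:variance} reads $V_h(x)=h(x,x)-h(x,z)^2/(h(z,z)+\lambda_0)$. Choose
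\[
\psi_k(x)=\sqrt\kappa,\qquad\psi_k(z)=\sqrt{\lambda_0},\qquad
\phi(x)=(\sqrt\kappa,0),\qquad\phi(z)=(\sqrt{\lambda_0},\sqrt\epsilon).
\]
We have $|k|\le\kappa$, and the two kernels differ only at $(z,z)$, by
$\epsilon$. Since $\epsilon\le\lambda_0$,
\[
\hat\sigma_n^2(x)-\sigma_n^2(x)
=\frac\kappa2-\frac{\kappa\lambda_0}{2\lambda_0+\epsilon}
=\frac{\epsilon\kappa}{2(2\lambda_0+\epsilon)}
\ge\frac{\epsilon\kappa}{6\lambda_0}.\qedhere
\]
\end{proof}

\subsection{Number of Features}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
By Proposition~\ref{prop:rff} with $t=\epsilon_k$, the event
$\sup|\hat k-k|\le\epsilon_k$ has probability at least $1-\delta$. On this
event, Theorem~\ref{thm:main} bounds the error by
$\epsilon_k(\lambda_0+\kappa)^2/(2n\lambda_0^3)=\varepsilon$ for every query
and every dataset of size $n$.
\end{proof}

\end{document}
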